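\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
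\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}

\title{Layered MPC for Hybrid Systems with Oriented Guards: Recursive Feasibility up to the Optimal Reachability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olkin and Ames stabilize nonlinear hybrid systems with a slow ``hybrid'' Model Predictive Controller (MPC) that selects modes and a fast ``fixed mode'' MPC that follows them. Their robustness theorem assumes that the fast problem stays feasible. We modify the architecture so that this can be proved, and we determine which disturbances it withstands. The slow layer supplies a finite tree of tubes, and the fast layer re-optimizes one path of the tree. Given such a tree, the fast problem is recursively feasible and the state reaches a terminal neighborhood in bounded time. With standard terminal ingredients the closed loop is input to state stable, provided that trees cover a fixed ball about the equilibrium or that the disturbance is small. Our main result is a converse, for compact convex disturbance sets and guards that have an outward direction. Trees exist at all sufficiently fast rates if and only if some causal controller can force the state into a compact part of the terminal neighborhood against a slightly larger disturbance set. That controller may act in continuous time and measure the disturbance. Grazing contacts and intersecting guards are allowed, and resets need only be continuous. We assume exact state measurement and contact detection, and we do not bound the number of tubes.
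\end{abstract}

\section{Introduction}
A disturbance acting on a walking robot changes where its foot lands, when it lands, and sometimes which surface it touches. A predictive controller has to remain feasible through all three effects. Olkin and Ames \cite{OA} proposed a layered design in which a slow hybrid MPC picks the guards to be hit and a fast fixed mode MPC steers through them. The fast layer uses error tubes, and a ``virtual'' node placed beyond each guard forces the contact to occur. Their main result \cite[Thm.~2]{OA} is that the state enters a terminal region in finite time and is robustly asymptotically stable from then on. It assumes a robustly invariant set of feasible states \cite[Assumption~8]{OA}. It also assumes that the last reset maps into the terminal region, that each planned guard can be passed in one step, and that constraints hold between nodes. The loss of feasibility and the interaction of the layers are left there as open questions.

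Later work on hybrid MPC has addressed other issues. Sanfelice and Alt{\i}n \cite{SA} prove recursive feasibility and asymptotic stability for general hybrid plants without disturbances. Nurkanovi\'c et al.\ \cite{NPD} bound the error of real-time solvers across switches. Uncertain contacts have been treated by linearizing through the guard \cite{Kat} and by branching a trajectory at the possible contact times \cite{SURE}. The best that any controller can do is described by hybrid differential games, through viability theory \cite{GLQ} or Hamilton--Jacobi equations \cite{BPB}. Closest in form to our result are the robust completeness theorems for discrete time and sampled-data systems without state-triggered resets \cite{Liu17,LL,Liu19}. There, a finite procedure succeeds whenever a slightly more disturbed problem is solvable. A complete logic for robust hybrid reachability is given in \cite{AP}. We know of no earlier result showing that a sampled MPC matches every causal controller on a system with resets and possibly grazing guards.

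Several of our tools are classical. We use Lipschitz tubes \cite{LAC}, trees of predictions \cite{SM}, composition of funnels \cite{BRK,TMTR}, and a shrinking horizon that ends in a local controller \cite{MM}. The converse uses extremal aiming \cite{KS} and its expression through proximal normals \cite{Car}. The difficulty particular to guards is that one guard can have both useful and fatal contact points, with no gap between them. A disturbance that defeats the controller must avoid the useful points exactly, while it may approach the fatal ones. We construct it by deforming the state space, by an amount that vanishes at the fatal points.

This paper makes three contributions. (a) We give a layered MPC for which initial feasibility implies recursive feasibility and finite time arrival, without the four assumptions listed above. Input to state stability follows if a fixed ball about the equilibrium is also feasible or the disturbance is small (Theorem~\ref{thm:feas}). A change of formulation is necessary, as Section~\ref{sec:ex} shows. (b) For guards with an outward direction, we give a necessary and sufficient condition for feasibility (Theorem~\ref{thm:main}). As the update period tends to zero, the certified margin for reaching the terminal region converges to the optimum over all causal controllers. (c) For small disturbances, decisions are needed only at contacts. One mode sequence suffices if each contact of a nominal trajectory lies on a single guard and can be crossed (Proposition~\ref{prop:small}). In general the tree may be very large, and we make no claim about the cost of finding it.

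\section{Preliminaries}
\subsection{Dynamical Systems}
We write $\bbB$ for the closed Euclidean unit ball and $\oplus$ for the Minkowski sum. As in \cite{OA}, the dynamics are defined beyond the guards and resets do not land on guards.

\begin{definition}[Hybrid System]
A hybrid system consists of the following data.
\begin{enumerate}
\item A finite directed graph, whose vertices are the modes. The edges leaving mode $q$ form the set $\Gamma_q$, and edge $e$ ends at mode $e^+$.
\item For each mode, a nonempty compact set $\calU_q\subset\bbR^m$ and a locally Lipschitz map $f_q:\bbR^n\times\calU_q\to\bbR^n$.
\item For each edge, a continuous function $h_e:\bbR^n\to\bbR$. Put $H_q:=\max_{e\in\Gamma_q}h_e$, or $H_q:=-1$ if $\Gamma_q=\emptyset$. The domain of $q$ is $\calD_q:=\{H_q<0\}$, and the guard of $e\in\Gamma_q$ is $\calG_e:=\{h_e=H_q=0\}$.
\item For each edge, a continuous reset $\calR_e:\calG_e\to\calD_{e^+}$.
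\end{enumerate}
\end{definition}

A state is a pair $s=(q,x)$ with $x\in\calD_q$. It follows
\begin{equation}\label{eq:sys}
\dot x=f_q(x,u)+w,\qquad u(t)\in\calU_q,
\end{equation}
with $u$ and $w$ measurable, until the first \emph{contact} $H_q(x)=0$. It then jumps to $(e^+,\calR_e(x))$ for some $e\in\Gamma_q$ with $x\in\calG_e$. If there are several such edges, the controller must cope with each of them. An execution ends if it escapes to infinity or its resets accumulate. A state constraint can be modeled by a guard that leads to a dead-end mode. Throughout, the state is measured exactly, contacts are detected at once, and computation delay in the fast layer is neglected.

\begin{assumption}[Disturbance Set]\label{as:W}
The set $\calW\subset\bbR^n$ of disturbance values is compact and convex, and $0\in\calW$. We put $\eta:=\max_{w\in\calW}\norm{w}$.
\end{assumption}

The next assumption is needed only for the converse.

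\begin{assumption}[Oriented Guards]\label{as:out}
Each mode has a $C^1$ vector field $\xi_q:\bbR^n\to\bbB$ with the following property. For every compact $Y\subset\{H_q=0\}$ there is $\sigma_0>0$ such that $H_q(x+\sigma\xi_q(x))>0$ for all $x\in Y$ and $0<\sigma\le\sigma_0$.
\end{assumption}

\begin{remark}
This condition does not involve $f_q$, so it does not exclude grazing. It holds if the $h_e$ are $C^1$ and, at each point of $\{H_q=0\}$, some vector has positive inner product with all active gradients: join these vectors by a partition of unity. It also holds for any continuous terrain $H_q=g(x_1,\dots,x_{n-1})-x_n$, with $\xi_q$ pointing down.
\end{remark}

We compare the architecture with the following class.

\begin{definition}[Causal Controller]
At the initial time and after each reset, a causal controller selects a map from future disturbance signals to measurable inputs in the current input set. The selection may depend on the whole past, and the map is used until the next contact. It must be nonanticipating: disturbances that agree almost everywhere up to a time produce inputs that agree almost everywhere up to that time.
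\end{definition}

\subsection{Lyapunov Methods}
The equilibrium is the origin of a final mode $F$. Put $|s|:=\norm{x}$ if $q=F$, and $|s|:=\norm{x}+1$ otherwise.

\begin{definition}[ISS]
A closed loop is input to state stable (ISS) on a set of states $\Omega$ if there are $\beta\in\calK\calL$ and $\gamma\in\calK$ such that every execution from $\Omega$ with disturbance values in $\calW$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:iss}
|s(t)|\le\beta(|s(0)|,t)+\gamma(\norm{w}_\infty).
\end{equation}
\end{definition}

We use a standard comparison estimate.

\begin{lemma}[{\cite[proof of Lemma~3.5]{JW}}]\label{lem:cmp}
For $\alpha\in\calK_\infty$ there are $\beta_0\in\calK\calL$ and $\gamma_0\in\calK$ such that, for any $d\ge0$, every nonnegative sequence with $V_{j+1}\le V_j-\alpha(V_j)+d$ satisfies $V_j\le\beta_0(V_0,j)+\gamma_0(d)$.
\end{lemma}

\subsection{MPC Stability and Robustness}
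Near the equilibrium we use ordinary MPC with a fixed period $\delta t_d$ and horizon $N\ge1$. Let $\bar f(x,u)$ be the undisturbed flow of mode $F$ over one period with the input held. Let
\[
J(x,\bu):=\sum_{k=0}^{N-1}L(z_k,u_k)+\Phi(z_N),
\]
where $z_0=x$ and $z_{k+1}=\bar f(z_k,u_k)$. We set $J=\infty$ if this prediction does not exist.

\begin{assumption}[Terminal Ingredients]\label{as:term}
We have $0\in\calD_F$, $0\in\calU_F$ and $f_F(0,0)=0$. The costs $L,\Phi$ are continuous and nonnegative, $\Phi(0)=0$, and $L(x,u)\ge\alpha_L(\norm{(x,u)})$ for some $\alpha_L\in\calK_\infty$. On $\calE:=\{\Phi\le c_f\}$, where $c_f>0$, a law $\kappa_f:\calE\to\calU_F$ satisfies
\[
\Phi(\bar f(x,\kappa_f(x)))\le\Phi(x)-L(x,\kappa_f(x)).
\]
\end{assumption}

The \emph{local MPC} applies the first input of any feasible point of
\begin{equation}\label{eq:local}
\begin{aligned}
\min_{\bu\in\calU_F^N}\quad&J(x,\bu)\\
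\text{s.t.}\quad&J(x,\bu)\le\min\{c,\Phi(x),J(x,\tilde\bu)\}.
\end{aligned}
\end{equation}
Here $\tilde\bu=(u_1,\dots,u_{N-1},\kappa_f(z_N))$ is formed from the previous solution, and its term is omitted at the first step. The following is a local form of the inherent robustness theorem of Allan et al.\ \cite{Allan}. We include their argument in order to cover the times between samples.

\begin{proposition}[Local Robustness]\label{prop:local}
Under Assumption~\ref{as:term} there are $c,\eta_f>0$, $\beta_f\in\calK\calL$, $\gamma_f\in\calK$, an open ball $\calS$ and a closed ball $\calC\subset\calD_F$, both centered at $0$ and with $\cl\calS\subset\intr\calC$, such that the following hold. Problem \eqref{eq:local} is feasible whenever $x\in\calS$. If $x(0)\in\calS$ and $\norm{w}_\infty\le\eta_f$, then it stays feasible, $x(t)\in\intr\calC$ for all $t$, and
\[
\norm{x(t)}\le\beta_f(\norm{x(0)},t)+\gamma_f(\norm{w}_\infty).
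\]
\end{proposition}
\begin{proof}
Fix a closed ball $\calC\subset\calD_F$ about $0$. For small $a>0$ we have $2a\bbB\subset\calE$, and $J$ is finite and continuous on $Q:=2a\bbB\times(\calU_F\cap a\bbB)^N$, with a modulus of continuity $\omega\in\calK$. By the Gronwall inequality we may shrink $a$ and choose $k_0\ge1$ so that, for $\norm{(x,u)}\le a$ and $\norm{w}_\infty\le a$, the solution stays in $\intr\calC$ for one period and satisfies
\begin{gather}
\norm{x(t)}\le k_0(\norm{(x,u)}+\norm{w}_\infty),\label{eq:inter}\\
\norm{x(\delta t_d)-\bar f(x,u)}\le k_0\norm{w}_\infty.\nonumber
\end{gather}
Choose $\alpha_\Phi\in\calK_\infty$ with $\Phi(x)\le\alpha_\Phi(\norm{x})$. Set $\alpha:=\alpha_L\circ\alpha_\Phi^{-1}$ and $c:=\min\{c_f,\alpha_L(a)\}$. Choose $0<\eta_f\le a/k_0$ with $\omega(k_0\eta_f)\le\min\{c/2,\alpha(c/2)\}$, and take $\calS\subset\{\Phi<c\}$ with $\cl\calS\subset\intr\calC$.

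For $x\in\calE$, iterating $\kappa_f$ gives a sequence of cost at most $\Phi(x)$. The cheaper of this sequence and $\tilde\bu$ is feasible as soon as one of them costs at most $c$. This proves feasibility on $\calS$.

Now let $\bu$ be feasible at $x$ with cost $V$, and let $\norm{w}_\infty\le\eta_f$. Since $V\le c$, we have $z_N\in\calE$, and all pairs $(z_k,u_k)$ and $(z_N,\kappa_f(z_N))$ have norm at most $a$. Thus $(z_1,\tilde\bu)\in Q$. Since $V\le\Phi(x)$,
\[
J(z_1,\tilde\bu)\le V-\alpha_L(\norm{x})\le V-\alpha(V).
\]
The next sample $x^+$ lies in $2a\bbB\subset\calE$, so
\[
J(x^+,\tilde\bu)\le V-\alpha(V)+\omega(k_0\norm{w}_\infty)\le c.
\]
For the last step, consider $V\le c/2$ and $V>c/2$ separately. Feasibility therefore persists, and Lemma~\ref{lem:cmp} applies to the successive costs $V_j$. The estimate follows from $V_0\le\alpha_\Phi(\norm{x(0)})$ and from \eqref{eq:inter}, in which $\norm{(x,u)}\le\alpha_L^{-1}(V_j)$ at sample $j$.
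\end{proof}

Only these conclusions are used below. Any open $\calS\ni0$ and compact $\calC\subset\calD_F$ for which they hold may replace the two balls. We regard $\calS$ and $\calC$ as sets of states in mode $F$, and write $\calS_F:=\calS$ and $\calS_q:=\emptyset$ for $q\ne F$.

\section{Control Architecture and Properties}
Away from the equilibrium the controller is updated with period $\delta t$, and the clock restarts at each contact. Both MPC layers work with tubes.

\begin{definition}[Tube]\label{def:tube}
A tube $\calT$ is specified by a mode $q$, a length $\ell\ge1$, inputs $u_0,\dots,u_{\ell-1}\in\calU_q$ held for $\delta t$ each, a center $z(0)$, a radius $r(0)\ge0$, and a bound $b>0$. Let $\lambda$ be the least Lipschitz constant of $f_q(\cdot,u)$ on $b\bbB$ that is valid for all $u\in\calU_q$. For $0\le t\le\ell\delta t$, ignoring all guards, set
\begin{gather}
\dot z=f_q(z,u(t)),\qquad\dot r=\lambda(r+\eta t),\label{eq:zr}\\
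\calT(t):=\{z(t)\}\oplus t\calW\oplus r(t)\bbB.\label{eq:sec}
\end{gather}
We require $\calT(t)\subset\intr(b\bbB)$. The ball $\calT(0)$ is the \emph{inlet}.
\end{definition}

\textbf{Hybrid MPC}. This layer arranges tubes in a finite rooted tree. For a tube $\calT$ in the tree and a mode $p$, let $\calI_p(\calT)$ be the union of $\calS_p$ and the interiors of the inlets of those children of $\calT$ that have mode $p$.

\begin{definition}[Plan]
The tree is a plan if each of its tubes, of mode $q$ and length $\ell$, satisfies
\begin{align}
\calR_e(\calT(t)\cap\calG_e)&\subset\calI_{e^+}(\calT),\label{eq:contact}\\
\calT(\ell\delta t)&\subset\{H_q>0\}\cup\calI_q(\calT)\label{eq:exit}
\end{align}
for all $e\in\Gamma_q$ and $t\in[0,\ell\delta t]$. A plan \emph{covers} $(q,x)$ if its root has mode $q$ and $x$ lies in the inlet of the root.
\end{definition}

When $\calI_{e^+}(\calT)$ is empty, \eqref{eq:contact} says that the tube avoids $\calG_e$. When $\calI_q(\calT)$ is empty, \eqref{eq:exit} is the virtual node of \cite{OA}. Neither condition prescribes the contact time.

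The \emph{duration} of a plan is the largest sum of the times $\ell\delta t$ along a path from the root. Its \emph{depth} is the largest number of tubes on such a path, and its \emph{extent} is its largest bound $b$. Its \emph{size} is the maximum of these three numbers. The hybrid problem is to minimize a cost over the plans that cover the current state. Any feasible solution will do.

\textbf{Fixed mode MPC}. This layer takes a path $\calT^0,\dots,\calT^p$ from the root to a leaf, which fixes a mode sequence. Its variables are the centers, radii and inputs of these tubes. Their modes, lengths and bounds are frozen, as are all other tubes. At the state $(q,x)$ it solves
\begin{equation}\label{eq:fixed}
\begin{aligned}
\min\quad&J^L(\calT^0,\dots,\calT^p)\\
\text{s.t.}\quad&z^0(0)=x,\quad r^0(0)=0,\\
&\text{each $\calT^i$ is a tube satisfying \eqref{eq:contact} and \eqref{eq:exit}.}
\end{aligned}
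\end{equation}
The cost $J^L$ is arbitrary. The tubes off the path have no children on it, so every feasible point again defines a plan, with the same duration, depth and extent.

The first input of $\calT^0$ is applied until $\delta t$ has elapsed or a contact occurs. After any reset, the first applicable rule below is used.
\begin{enumerate}
\item If the state is in $\calS$, start the local MPC.
\item If there was a contact, or the root had length one, pass to the subtree of a child that covers the state.
\item Otherwise, delete the first input of the root and re-center the root at the current state with radius zero.
\end{enumerate}
At any update the hybrid layer may substitute another plan that covers the state and has no larger duration, depth or extent. It never has to, so these solves may be arbitrarily slow. We call the operation up to rule 1 a \emph{transient}. If the initial state is in $\calS$, the local MPC starts at once. If a large disturbance later makes \eqref{eq:local} infeasible or drives the state to $\partial\calC$, a new transient starts at that instant.

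\textbf{Low level controller}. No tracking controller is needed for our results. A fixed locally Lipschitz inner loop can be included in $f_q$.

\subsection{Stability}
Recursive feasibility rests on two properties of tubes.

\begin{lemma}[Validity and Re-centering]\label{lem:tube}
Let Assumption~\ref{as:W} hold and let $\calT$ be a tube.
\begin{enumerate}
\item[(a)] Ignoring guards, every solution of \eqref{eq:sys} from $\calT(0)$ with the inputs of $\calT$ and disturbance values in $\calW$ satisfies $x(t)\in\calT(t)$ on $[0,\ell\delta t]$.
\item[(b)] Let $t_1=k\delta t$ with $0\le k<\ell$, and let $x_1\in\calT(t_1)$. The center $x_1$, radius $0$, bound $b$ and inputs $u_k,\dots,u_{\ell-1}$ define a tube with $\calT'(t)\subset\calT(t_1+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By convexity, $v(t):=\int_0^tw$ lies in $t\calW$. Put $d:=\norm{x-z-v}$. As long as $x$ remains in $b\bbB$,
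\[
d(t)\le r(0)+\lambda\int_0^t(d(\sigma)+\eta\sigma)\,d\sigma.
\]
The function $r$ satisfies this relation with equality, so $d\le r$ by the Gronwall inequality. Hence $x(t)\in\calT(t)\subset\intr(b\bbB)$, and $x$ cannot leave $b\bbB$.

(b) Choose $w_1\in\calW$ with $\norm{x_1-z(t_1)-t_1w_1}\le r(t_1)$. Let $z',r'$ belong to $\calT'$, and put $d(t):=\norm{z'(t)-z(t_1+t)-t_1w_1}$. As long as $z'$ remains in $b\bbB$, we have $d(t)\le r(t_1)+\lambda\int_0^t(d+\eta t_1)\,d\sigma$. Adding the equation for $r'$ gives
\[
(d+r')(t)\le r(t_1)+\lambda\int_0^t\big(d+r'+\eta(t_1+\sigma)\big)\,d\sigma.
\]
Thus $(d+r')(t)\le r(t_1+t)$. Also $\{t_1w_1\}\oplus t\calW\subset(t_1+t)\calW$, which gives the inclusion. Since $z'(t)\in\calT'(t)$, the curve $z'$ cannot leave $b\bbB$.
\end{proof}

\begin{theorem}[Recursive Feasibility and Stability]\label{thm:feas}
Let Assumptions \ref{as:W} and \ref{as:term} hold. Let $\Omega$ be a set of states such that each state of $\Omega\setminus\calS$ is covered by a plan of size at most $M$, and start each transient with such a plan. Suppose that $\calC\subset\Omega$ or $\eta\le\eta_f$. Then the following hold for every initial state in $\Omega$, every disturbance with values in $\calW$, and any feasible points returned by the solvers.
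\begin{enumerate}
\item[(a)] Problem \eqref{eq:fixed} is feasible at every update of a transient.
\item[(b)] Each transient ends in $\calS$ within time $M$, after at most $M$ resets.
\item[(c)] The closed loop is ISS on $\Omega$. The functions $\beta,\gamma$ depend only on $M$ and the data of Proposition~\ref{prop:local}.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Feasibility}. Suppose that the current plan covers the state. Re-center its root at the state. By Lemma~\ref{lem:tube}(b) this shrinks the root, so \eqref{eq:contact} and \eqref{eq:exit} persist and we have a feasible point of \eqref{eq:fixed}.

Let $\calT$ be the root of whichever feasible point is returned. By Lemma~\ref{lem:tube}(a), $x(t)\in\calT(t)$ until the next update. If a contact occurs, \eqref{eq:contact} places the reset state in $\calS$ or in the inlet of a child of the new mode. If there is no contact and $\ell=1$, then $H_q(x(\delta t))<0$, and \eqref{eq:exit} gives the same conclusion. In the remaining case, Lemma~\ref{lem:tube}(b) shows that rule 3 produces a plan. Thus the next state is in $\calS$ or is covered, which proves (a).

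\textit{Finite time convergence}. Each step takes at most $\delta t$. Unless it ends the transient, it lowers the duration by at least $\delta t$, and it lowers the depth by at least one if it contains a reset. This proves (b). Moreover $|s(t)|\le M+1$ during a transient.

\textit{Stability}. Let $R:=\max_{x\in\calC}\norm{x}$ and $a_0:=\inf_{s\notin\calS}|s|>0$. If $\norm{w}_\infty\le\eta_f$, the local MPC is never interrupted. For $s(0)\notin\calS$ we then have $|s(t)|\le g(t)+\gamma_f(\norm{w}_\infty)$, where
\[
g(t):=(M+1)e^{M-t}+\beta_f(R,\max\{t-M,0\}).
\]
For $s(0)\in\calS$, Proposition~\ref{prop:local} applies directly.

If $\norm{w}_\infty>\eta_f$, then $\calC\subset\Omega$. Every interruption occurs in $\calC\setminus\calS$, where a plan is available. Each run of the local MPC lasts a full period $\delta t_d$ or travels from $\calS$ to $\partial\calC$ at bounded speed. Transients therefore do not accumulate, the execution exists for all time, and $|s(t)|\le M+1+R$. In all cases \eqref{eq:iss} holds with
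\begin{align*}
\beta(r,t)&:=\beta_f(r,t)+r\,g(t)/a_0,\\
\gamma(r)&:=\gamma_f(r)+(M+1+R)\,r/\eta_f.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The feasible point in this proof is explicit. It can be used whenever the solver fails, or works with a conservative approximation of \eqref{eq:contact}--\eqref{eq:exit} that has no solution.
\end{remark}

\subsection{Robustness}
It remains to determine when plans exist. We begin with small disturbances, for which plans of a simple form suffice.

A \emph{contact plan} is a plan in which every tube ends in $\{H_q>0\}\cup\calS_q$. It passes to a child only at a contact. A \emph{chain} is a contact plan in which every tube has at most one child. For a chain, \eqref{eq:fixed} optimizes the entire plan along one mode sequence, as in \cite{OA}.

We say that $(q,x)$ \emph{admits} plans of a given type if there are an open set $O\ni x$ and $\eta_0,\delta_0,M>0$ such that, for $\calW=\eta_0\bbB$ and each $\delta t\le\delta_0$, one plan of that type and of size at most $M$ covers all of $\{q\}\times O$. The same plans serve for any smaller $\eta_0$. A point $y\in\{H_q=0\}$ is \emph{crossable} if, within every neighborhood of $y$, some undisturbed solution of \eqref{eq:sys}, ignoring guards, leads from $y$ into $\{H_q>0\}$. Transversal contacts are crossable.

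\begin{proposition}[Plans for Small Disturbances]\label{prop:small}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that an undisturbed execution leads from $s\notin\calS$ into $\calS$, and that each of its finitely many contact points is crossable and lies on only one guard. Then $s$ admits chains.
\item[(b)] Every point covered by some plan admits contact plans.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider an undisturbed arc $z:[0,\tau]\to\bbR^n$ of mode $q$, with $\tau>0$ and guards ignored, that ends in the open set $\{H_q>0\}\cup\calS_q$. Let $Y$ be a compact neighborhood of the arc, and fix $b$ with $Y\subset\intr(b\bbB)$. Approximate the input in $L^1$ by a step function with values in $\calU_q$, sample this function with period $\delta t$, and take $\ell=\lfloor\tau/\delta t\rfloor$. By the Gronwall inequality there are $r(0),\eta_0,\delta_0>0$ such that, for all $\delta t\le\delta_0$, the resulting tube with center $z(0)$ lies in $Y$ and ends in $\{H_q>0\}\cup\calS_q$. In both parts we use such a tube as the root.

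(a) We use induction on the number of contacts. If there is none, take $Y\subset\calD_q$ and no children. Otherwise let $y\in\calG_e$ be the first contact. Let $O:=\calS$ if $\calR_e(y)\in\calS_{e^+}$. If not, let $O$ be the neighborhood of $\calR_e(y)$ given by the induction hypothesis. Choose a closed ball $Q$ about $y$ that meets no other guard of mode $q$ and satisfies $\calR_e(Q\cap\calG_e)\subset O$. Extend the first arc from $y$ into $\{H_q>0\}$ within $\intr Q$. The extended arc avoids the closed set $\{H_q=0\}\setminus\intr Q$, and we choose $Y$ to avoid it too. Attaching the chain that covers $O$, if one is needed, gives \eqref{eq:contact}.

(b) We use induction on the depth. From the covered point, follow the inputs of the root with $w=0$, ignoring guards. By \eqref{eq:exit}, we arrive in $\{H_q>0\}\cup\calS_q$ or in the inlet of a child of mode $q$. In the second case, continue with that child. The tree is finite, so we obtain an arc as above.

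By \eqref{eq:contact} and the induction hypothesis, each guard point of the arc is reset only to points that lie in $\calS$ or admit contact plans. Such points form an open set, so the guard points without this property form a closed set. Choose $Y$ to avoid it. The compact sets $\calR_e(Y\cap\calG_e)\setminus\calS_{e^+}$ are then covered by finitely many neighborhoods that have contact plans. Attach these plans, and take the least of the constants $\eta_0$ and $\delta_0$.
\end{proof}

We now turn to disturbances of any size and contacts of any kind.

\begin{definition}[Tolerable Disturbances]
A set $\calW'\subset\bbR^n$ is tolerable from a state $s$ if there are a causal controller and a compact set $\calS'\subset\calS$ such that every execution from $s$ with disturbance values in $\calW'$ visits $\calS'$ in mode $F$.
\end{definition}

No bound is imposed on the arrival time, the number of resets, or the excursion of the state. Nor does the controller have to keep any distance from the guards that it avoids.

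Fix $\calW$. Let $\calX_q$ be the set of $x\in\bbR^n$ for which there are an open set $O\ni x$ and $\delta_0,M>0$ such that, for each $\delta t\le\delta_0$, one plan of size at most $M$ covers $\{q\}\times O$. This set is open. Hence the sets
\begin{align*}
\calN_q&:=\{H_q\le0\}\setminus(\calX_q\cup\calS_q),\\
\calZ_q&:=\bigcup_{e\in\Gamma_q}\{x\in\calG_e\mid\calR_e(x)\notin\calX_{e^+}\cup\calS_{e^+}\}
\end{align*}
are closed. They consist of the uncertified points and of the contacts that can lead to uncertified points. We first show that, away from $\calZ_q$, no input can force the state out of $\calN_q$ to first order.

\begin{lemma}[Normal Inequality]\label{lem:normal}
Let Assumption~\ref{as:W} hold. Let $x$ be a point of $\calN_q$ nearest to some $y\ne x$, and let $\nu:=(y-x)/\norm{y-x}$. If $x\notin\calZ_q$, then
\[
\nu^Tf_q(x,u)+\min_{w\in\calW}\nu^Tw\le0\qquad\forall u\in\calU_q.
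\]
\end{lemma}
\begin{proof}
Suppose that the left side equals $\mu>0$ for some $u$. Form the sets \eqref{eq:sec} with this constant input, center $x$, radius $0$ and bound $\norm{x}+1$. They do not depend on $\delta t$. Since $r(t)=O(t^2)$, every point of $\calT(t)$ has the form $x+t(f_q(x,u)+w)+O(t^2)$ with $w\in\calW$. Its distance to $y$ is at most $\norm{y-x}-\mu t+O(t^2)$, uniformly over $\calT(t)$.

Let $Y$ be the open ball with center $y$ and radius $\norm{y-x}$, which misses $\calN_q$. Let $Q$ be a closed ball about $x$, of radius in $(0,1)$, that misses $\calZ_q$. For small $\tau>0$,
\[
\calT(t)\subset\intr Q\ \text{ on }[0,2\tau],\qquad\calT(t)\subset Y\ \text{ on }[\tau,2\tau].
\]
By compactness both inclusions persist for some $r(0)>0$, which we now fix. We obtain compact sets
\begin{gather*}
\Big(\{H_q\le0\}\cap\bigcup_{\tau\le t\le2\tau}\calT(t)\Big)\setminus\calS_q\subset\calX_q,\\
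\calR_e(Q\cap\calG_e)\setminus\calS_{e^+}\subset\calX_{e^+},\qquad e\in\Gamma_q.
\end{gather*}
Cover them by finitely many neighborhoods from the definition of $\calX_q$ and $\calX_{e^+}$. For any $\delta t$ below $\tau$ and the corresponding numbers $\delta_0$, choose $\ell$ with $\ell\delta t\in[\tau,2\tau]$ and attach the corresponding plans to $\calT$. Then \eqref{eq:contact} and \eqref{eq:exit} hold. The size of the resulting plan is bounded independently of $\delta t$, and its inlet is a fixed ball about $x$. So $x\in\calX_q$, which contradicts $x\in\calN_q$.
\end{proof}

Extremal aiming based on Lemma~\ref{lem:normal} would keep the state near $\calN_q$. That is not enough, because the state could still touch a guard outside $\calZ_q$ and be reset to a certified point. The next lemma prevents this with an arbitrarily small additional disturbance.

\begin{lemma}[Trapping Set]\label{lem:trap}
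Let Assumptions \ref{as:W} and \ref{as:out} hold. Let $0<\epsilon\le1$, let $\calS'_q\subset\calS_q$ be compact, and let $x_0\in\calN_q\cap\calD_q$. There is a set $\calA\subset\calD_q\setminus\calS'_q$ containing $x_0$ such that:
\begin{enumerate}
\item[(a)] $\cl\calA\subset\calA\cup\calZ_q$.
\item[(b)] For each $y\in\calA$ there are $w\in\calW\oplus\epsilon\bbB$ and $\tau>0$ such that the solution from $y$ with the constant disturbance $w$ stays in $\calA$ on $[0,\tau]$, for every measurable input.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $q$. Let $\Lambda(y)$ be the sum of $1+\eta+\max_u\norm{f(y,u)}$ and the least Lipschitz constant of $f(\cdot,u)$ on $\{y\}\oplus\bbB$ that is valid for all $u$. Then $\Lambda\ge1$, and $\Lambda$ is bounded on compact sets.

\textit{Cutoff functions}. Let $O\subset\bbR^n$ be open, and let $m:O\to(0,1]$ be bounded away from zero on compact subsets of $O$. There is a $C^1$ function $\chi\ge0$ on $\bbR^n$ that is positive exactly on $O$ and satisfies $\chi+\norm{\nabla\chi}\le m$ there. To see this, take nonnegative bump functions $\chi_i$, $i\ge1$, with compact supports in $O$, whose positivity sets cover $O$. Scale them so that $\chi_i+\norm{\nabla\chi_i}\le2^{-i}m$, and add them. Outside $O$, both $\chi$ and $\nabla\chi$ vanish.

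\textit{Deformation}. Let $\chi$ be such a function for the complement of $\calZ\cup\calS'\cup\{x_0\}$, and let $\rho$ be one for $\calD$. Put
\[
\theta:=\chi\xi,\qquad\Theta(y):=y+\theta(y).
\]
We choose the two bounds $m$ so small that
\begin{gather}
(\norm{\theta}+\norm{D\theta}+\rho+\norm{\nabla\rho})\Lambda\le\epsilon/2\quad\text{on }\bbR^n,\label{eq:c1}\\
\norm{\theta(y)}+\rho(y)<\dist(y,\calZ)\quad\text{for }y\in\calD,\label{eq:c2}\\
\rho(y)<\dist(y,\calN)\quad\text{for }y\in\calS',\label{eq:c3}\\
H(\Theta(y))>0\quad\text{for }y\in\{H=0\}\setminus\calZ.\label{eq:c4}
\end{gather}
Here $\dist(y,\emptyset)=\infty$. Each condition follows from upper bounds on $\chi+\norm{\nabla\chi}$ and $\rho+\norm{\nabla\rho}$ that stay away from zero on compact subsets of the respective open sets. For \eqref{eq:c1}, this is because $\Lambda$ and $D\xi$ are locally bounded. For \eqref{eq:c2}, the closed set $\calZ$ misses both open sets. For \eqref{eq:c3}, the compact set $\calS'$ misses the closed set $\calN$. For \eqref{eq:c4}, use Assumption~\ref{as:out}, and note that $\chi>0$ on $\{H=0\}\setminus\calZ$ since $\calS'\cup\{x_0\}\subset\calD$.

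Define
\[
\calA:=\{y\in\calD\mid\dist(\Theta(y),\calN)\le\rho(y)\}.
\]
The map $\Theta$ fixes $x_0$ and every point of $\calS'$. Hence $x_0\in\calA$, and $\calA\cap\calS'=\emptyset$ by \eqref{eq:c3}.

\textit{Property} (a). A point $y\in\cl\calA$ satisfies $H(y)\le0$ and $\dist(\Theta(y),\calN)\le\rho(y)$. If $H(y)<0$, then $y\in\calA$. If $H(y)=0$, then $\rho(y)=0$, so $\Theta(y)\in\calN$ and $H(\Theta(y))\le0$. By \eqref{eq:c4}, $y\in\calZ$.

\textit{Property} (b). Velocities are locally bounded, so solutions from $y$ remain in any given neighborhood of $y$ for a time that does not depend on the input. If the inequality defining $\calA$ is strict at $y$, we can therefore take $w=0$.

Otherwise let $x\in\calN$ be nearest to $\Theta(y)$, so that $\norm{\Theta(y)-x}=\rho(y)>0$. Then $\norm{x-y}\le\norm{\theta(y)}+\rho(y)$. This gives $\norm{x-y}\le1$ by \eqref{eq:c1} and $x\notin\calZ$ by \eqref{eq:c2}. Put $\nu:=(\Theta(y)-x)/\rho(y)$, let $w_0$ minimize $\nu^Tw_0$ over $\calW$, and take $w:=w_0-\epsilon\nu$. For any $u\in\calU$, the velocity $v:=f(y,u)+w$ has norm at most $\Lambda(y)$. Lemma~\ref{lem:normal}, applied to $x$ and $\Theta(y)$, gives
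\[
\nu^Tv\le-\epsilon+(\norm{\theta(y)}+\rho(y))\Lambda(y).
\]
The function $\psi(y'):=\norm{\Theta(y')-x}-\rho(y')$ is $C^1$ near $y$, and $\psi(y)=0$. By \eqref{eq:c1},
\begin{align*}
\nabla\psi(y)^Tv&\le\nu^Tv+(\norm{D\theta(y)}+\norm{\nabla\rho(y)})\Lambda(y)\\
&\le-\epsilon/2.
\end{align*}
Since $\calU$ is compact, $\nabla\psi(y')^T(f(y',u)+w)<0$ for all $u$ and all $y'$ in a neighborhood of $y$ contained in $\calD$. Thus $\psi\le0$ along every solution from $y$ while it remains in that neighborhood. Points of $\calD$ with $\psi\le0$ belong to $\calA$, because $x\in\calN$.
\end{proof}

\begin{theorem}[Exact Feasibility Condition]\label{thm:main}
Let Assumptions \ref{as:W}--\ref{as:term} hold and let $\Omega$ be a compact set of states. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $s\in\Omega\setminus\calS$ there is $\epsilon>0$ such that $\calW\oplus\epsilon\bbB$ is tolerable from $s$.
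\item[(ii)] There are $\delta_0,M>0$ such that, for every $\delta t\le\delta_0$, finitely many plans of size at most $M$ cover $\Omega\setminus\calS$.
\item[(iii)] Each $s\in\Omega\setminus\calS$ is covered by a plan for some period.
\end{enumerate}
If they hold, and $\calC\subset\Omega$ or $\eta\le\eta_f$, then for every $\delta t\le\delta_0$ the layered MPC started with the plans in (ii) is recursively feasible, reaches $\calS$ within time $M$, and is ISS on $\Omega$. The functions $\beta,\gamma$ do not depend on $\delta t$.
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii), and the last claims follow from (ii) and Theorem~\ref{thm:feas}.

\textit{(i) implies (ii)}. The set $\Omega\setminus\calS$ is compact. It therefore suffices to show that $x_0\in\calX_q$ for each $(q,x_0)\in\Omega\setminus\calS$. Suppose not, so that $x_0\in\calN_q\cap\calD_q$. Take $\epsilon\le1$, a causal controller and a compact $\calS'\subset\calS$ as in (i). We construct an execution that never visits $\calS'$.

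Let $\calA$ be given by Lemma~\ref{lem:trap}, with $\calS'_q:=\calS'\cap\calS_q$. Consider the pairs $(T,w)$, where $T\in(0,\infty]$ and $w:[0,T)\to\calW\oplus\epsilon\bbB$ is measurable, for which the controlled solution from $x_0$ exists and stays in $\calA$ on $[0,T)$. This is well defined, because the input on $[0,T)$ does not depend on later values of $w$. Such pairs exist by Lemma~\ref{lem:trap}(b). Order them by extension. The union of a totally ordered family is again such a pair, since it is already the union of a countable subfamily. By Zorn's lemma there is a maximal pair $(T,w)$.

If $T=\infty$, or the solution is unbounded on $[0,T)$, we have the required execution. Otherwise the velocity is bounded, and the solution has a limit $y\in\cl\calA$ at time $T$. If $y$ were in $\calA$, Lemma~\ref{lem:trap}(b) would extend the pair, whatever the response of the controller. Hence $y\in\calZ_q$ by Lemma~\ref{lem:trap}(a). So the first contact occurs at $y$, and there is an edge $e$ with $y\in\calG_e$ and $\calR_e(y)\notin\calX_{e^+}\cup\calS_{e^+}$. Let this edge fire. The new point lies in $\calN_{e^+}\cap\calD_{e^+}$, and we repeat the construction there against the next map selected by the controller.

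Concatenating the finitely or countably many pieces gives an execution with disturbance values in $\calW\oplus\epsilon\bbB$ that never visits $\calS'$. This contradicts (i).

\textit{(iii) implies (i)}. Take a plan that covers $s$. Keep the data of its tubes, but replace $\calW$ by $\calW\oplus\epsilon\bbB$ and $\eta$ by $\eta+\epsilon$ in \eqref{eq:zr}--\eqref{eq:sec}. The inlets do not change, and the sets $\calT(t)$ grow by $O(\epsilon)$, uniformly in $t$. Condition \eqref{eq:contact} says that the compact set $\bigcup_t\calT(t)$ misses the closed set $\{x\in\calG_e\mid\calR_e(x)\notin\calI_{e^+}(\calT)\}$. Condition \eqref{eq:exit} and the bound in Definition~\ref{def:tube} likewise separate a compact set from a closed one. There are finitely many such conditions, so the tree is still a plan for some $\epsilon>0$.

For each tube of this plan, consider the compact sets $\calR_e(\calG_e\cap\bigcup_t\calT(t))$ in mode $e^+$ and $\calT(\ell\delta t)\cap\{H_q\le0\}$ in mode $q$. Remove from each the interiors of the inlets of the children of that mode. By \eqref{eq:contact} and \eqref{eq:exit}, the union $\calS'$ of all the remainders is a compact subset of $\calS$. Now apply the inputs of the root. At a contact or at the end of a tube, pass to a child that covers the state, if there is one. This controller is causal. By Lemma~\ref{lem:tube}(a), the state lies in $\calS'$ when there is no such child. That must eventually happen, because the tree is finite.
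\end{proof}

Theorem~\ref{thm:main} makes precise the link between computation speed and robustness proposed in \cite{OA}. For $s\notin\calS$, let $\eta^*(s)$ be the supremum of the $\eta\ge0$ for which $\eta\bbB$ is tolerable from $s$. Let $\eta_{\delta t}(s)$ be the supremum of those for which a plan with $\calW=\eta\bbB$ and period $\delta t$ covers $s$. We take $\sup\emptyset=0$.

\begin{corollary}[Optimal Reachability Margin]\label{cor:margin}
Under Assumptions \ref{as:out} and \ref{as:term}, every state $s\notin\calS$ satisfies
\[
\eta_{\delta t}(s)\le\eta^*(s),\qquad\lim_{\delta t\to0}\eta_{\delta t}(s)=\eta^*(s).
\]
If $\eta^*(s)>0$, then $s$ admits contact plans.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\Omega=\{s\}$ and $\calW=\eta\bbB$. Since (iii) implies (i), the inequality holds. If $0\le\eta<\eta^*(s)$, then (i) holds, so $\eta_{\delta t}(s)\ge\eta$ for all small $\delta t$ by (ii). The last claim follows from Proposition~\ref{prop:small}(b).
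\end{proof}

\begin{remark}
The region is maximal as well. Suppose that some causal controller achieves \eqref{eq:iss} from $s\notin\calS$ for all disturbances in a ball of positive radius. For small enough disturbances it brings the state into a fixed compact subset of $\calS$. Thus $\eta^*(s)>0$, and $s$ admits contact plans.
\end{remark}

\section{Examples}\label{sec:ex}
Three planar examples explain the changes made to the architecture. In each, $\calW=\eta\bbB$, the initial mode is not $F$, and mode $F$ is any system that satisfies Assumptions \ref{as:out} and \ref{as:term}.

\textbf{Contact timing.} Let $\dot x=(1,0)^T+w$, with one guard $h=x_1$ that resets to the equilibrium. The robust problem of \cite{OA} requires a prescribed node to lie exactly on the guard. While that node is ahead, the problem is feasible only if $x_1$ is a multiple of $\delta t$. From $x_1=-k\delta t$ with $k\ge2$, any constant disturbance with $0<|w_1|<1$ destroys feasibility in one step. So for every $\eta>0$, the invariant set assumed in \cite{OA} contains no state of this mode with $x_1\le-2\delta t$.

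In contrast, a single long tube $\calT(t)=\{x+(t,0)^T\}\oplus\eta t\bbB$ is a plan for every $\eta<1$ and every $\delta t$. This is optimal, since $w=(-1,0)^T$ stops the motion. If $h$ is replaced by $-|x_1|$, the executions from $x_1<0$ are unchanged, but no finite tree rooted in this mode satisfies \eqref{eq:exit}. Assumption~\ref{as:out} therefore cannot simply be dropped from Theorem~\ref{thm:main}.

\textbf{Grazing.} Take the same dynamics from $(-2,0)$, with guards
\[
h_1=1-x_1^2-(x_2-1)^2,\qquad h_2=x_1-2.
\]
Let them reset to the point $(-1,0)$ in two different copies of the mode with guard $h=x_1$ above. With $w=0$ the state grazes the first guard. With $w=(0,-\eta)^T$ and any $\eta>0$ it hits only the second. No controller, however fast, can enforce a prescribed mode sequence. Yet a root that ends in $\{x_1>2\}$, with one child for each guard, is a contact plan for every $\eta<1$. Decisions at contacts are thus necessary in general.

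\textbf{Narrow corridor.} Let $\dot x=(2,u)^T+w$ with $|u|\le1$, starting at $x=0$. The guard $h=x_1-2$ resets to the equilibrium, and the walls $h=\pm x_2-a$, with $a>0$, lead to a dead-end mode. The causal law $u=-w_2$ shows that $\eta^*\ge1$.

Under a common input, the disturbances $(0,\pm\eta)^T$ separate two solutions by $2\eta t$. If $\eta>a$, one of them meets a wall by time $a/\eta<1$, before either reaches $x_1=2$. Hence $\eta_{\delta t}\le a/\delta t$ for $\delta t\le1$, and contact plans exist only if $\eta\le a$. By Corollary~\ref{cor:margin}, general plans exist for every $\eta<1$ once $\delta t$ is small. For small $a$, approaching the optimal margin requires both fast updates and branching within a mode.

\section{Conclusion}
Planning with a tree of tubes makes the fixed mode layer recursively feasible. For oriented guards and compact convex disturbance sets, such a tree exists exactly when some causal controller tolerates a slightly larger set. The certified reachability margin therefore tends to the optimal one as the update rate grows. Questions that remain open include the rate of this convergence, the number of tubes needed near the optimal margin, and the effect of measurement errors.

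\end{document}
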